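\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Exact minimax estimation of the allometric axis\\ under heavy-tailed and dependent shape variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering projects data on an estimate of the first principal axis. When the ratio of dimension to sample size tends to $\gamma\in(0,\infty)$, the accuracy of the sample axis is known exactly for spiked normal data, but it can vanish for other data with the same covariance matrix. We split an observation into its score on the axis (size) and the remainder (shape). The size has a bounded fourth moment. The shape needs only a bounded covariance matrix, and its coordinates may be arbitrarily dependent. If the size is centered and independent of the shape, we show that a polynomial-time estimator attains the normal-theory accuracy up to any fixed loss. The normal distribution is thus exactly least favorable in the limit. We also find the limiting minimax accuracy when independence is relaxed to a conditional orthogonality and a bound on one mixed moment. Finally, we consider a centered allometric extension model with two equally likely groups, in which size and shape are independent within groups and the shapes are symmetric or identically distributed. There, the worst-case threshold for clustering better than chance is a signal-to-noise ratio of $\sqrt\gamma$.
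\end{abstract}

\section{Introduction}\label{sec:1}

\subsection{Spectral clustering beyond normality}

The spectral clustering algorithm divides centered observations $X_1,\dots,X_m\in\mathbb R^n$ according to the signs of their first principal component scores. It suits the allometric extension model of Flury (1997) and Bartoletti et al.\ (1999), in which the group means differ along a common leading eigenvector $u$ of the group covariance matrices. Kawamoto et al.\ (2023) bounded its error for two such normal groups with means $\pm\mu$ and covariance matrices $\Sigma_1,\Sigma_2$. When the signal-to-noise ratio $\eta=\|\mu\|^2/\max_j\lambda_1(\Sigma_j)$ is bounded, their condition requires $m$ to be at least of order $n^2$. They named sub-gaussian distributions and unequal weights as directions for further work.

Allometric extension is a statement about means and covariances. It is therefore natural to ask how much normality contributes to our ability to find $u$. The benchmark is classical. If $X\sim\mathcal N_n(0,I+\eta uu^\top)$ and $n/m\to\gamma\in(0,\infty)$, the leading unit eigenvector $v$ of the sample covariance matrix satisfies
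\begin{equation}\label{bbp}
\ip uv^2\longrightarrow\frac{(1-\gamma/\eta^2)_+}{1+\gamma/\eta}\quad\text{in probability};
\end{equation}
see Paul (2007) and Benaych-Georges and Nadakuditi (2011). The transition at $\eta=\sqrt\gamma$ is that of Baik et al.\ (2005).

Existing results do not say whether \eqref{bbp} can be matched when the noise vector has only second moments. The clustering theory of Abbe et al.\ (2022), Ndaoud (2022), and Huang and Gu (2025) concerns light tails and growing separation. Diakonikolas et al.\ (2023) need only bounded covariances, but their separation is a large constant and $m$ is at least of order $n\log n$. The covariance bounds of Srivastava and Vershynin (2013) and Abdalla and Zhivotovskiy (2024) require more than two moments in every direction and contain unspecified constants. Chafa\"i and Tikhomirov (2018) locate the edge of the sample spectrum under a tail condition on all projections. Closest to our aim, Ding et al.\ (2020) attain the threshold of the spiked Wigner model under a variance condition alone. Their noise entries are independent, and they leave the optimal correlation above the threshold as an open question.

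In this paper, we show that the whole curve \eqref{bbp} can be attained. Write $X=Tu+W$ with $W\perp u$. Suppose that $T$ is centered, has variance $1+\eta$ and a bounded fourth moment, and is independent of $W$. About $W$, suppose only that $E[WW^\top]\preceq I$. Then, for every $\delta>0$, a polynomial-time estimator comes asymptotically within $\delta$ of \eqref{bbp}, and no estimator can exceed \eqref{bbp} in the worst case. The ordinary sample axis can fail completely under these assumptions (Remark~\ref{rem:fail}).

Our main theorem replaces independence by the conditional orthogonality \eqref{A} and a bound on a mixed moment. It then covers centered allometric extension models with unequal covariance matrices, arbitrary weights and any number of groups, under conditions (B1) and (B2) below and the fourth moment bound on $T$. For two equally likely groups, it gives the sharp threshold for clustering better than chance.

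The estimator combines two known ideas. One is the barrier method of Batson et al.\ (2012), which was applied to random samples by Srivastava and Vershynin (2013) and to randomized weighted least squares by Chkifa and Dolbeault (2024). The other is a power iteration that never revisits an observation, as in the self-avoiding walk estimators of Hopkins and Steurer (2017) and Ding et al.\ (2020). We organize it over subsets in the manner of color coding (Alon et al., 1995). The new point is that suitable barrier weights control this iteration with exactly the constants of the normal model.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\lambda_k(A)$ for the $k$-th largest eigenvalue of $A$, and $\preceq$ for the positive semidefinite order. The symbols $o(1)$ and $o_P(1)$, and the phrase ``for large $m$'', refer to $m\to\infty$ with all named constants fixed. They are uniform over the dimensions and distributions allowed by the hypotheses. Running times count exact real operations, including elementary functions and eigendecompositions. The degree of a polynomial running time may depend on the named constants.

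\subsection{Organization of the paper}

Section~\ref{sec:2} formulates the model without normality. Section~\ref{sec:3} describes the algorithm and states the results. Section~\ref{sec:4} contains the proofs, and Section~\ref{sec:5} discusses what remains open.

\section{Allometric extension model}\label{sec:2}

Let $X$ be a random vector in $\mathbb R^n$, $n\ge2$, with finite second moments, and let $u$ be a unit vector. We call $T=\ip uX$ the \emph{size} and $W=X-Tu$ the \emph{shape}. Put
\[
\lambda=E[T^2],\qquad \sigma^2=\|E[WW^\top]\|,\qquad \tau^2=\frac{\|E[T^2WW^\top]\|}{\lambda},\qquad \Delta=\lambda-\sigma^2 .
\]
Our structural assumption is
\begin{equation}\label{A}
E[TW\mid WW^\top]=0 .
\end{equation}
It says that size and shape remain orthogonal when the shape is revealed up to sign. It implies $E[XX^\top]=\lambda uu^\top+E[WW^\top]$, so $u$ is the leading eigenvector when $\Delta>0$. Condition \eqref{A} holds if $T$ is centered and independent of $W$, and then $\tau=\sigma$. It also holds if $(T,W)$ and $(T,-W)$ have the same distribution.

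Now let $X$ be a mixture of finitely many groups with weights $\pi_j$, means $\mu_j$ and covariance matrices $\Sigma_j$, centered so that $\sum_j\pi_j\mu_j=0$. The groups form an \emph{allometric extension} with axis $u$ if every $\mu_j$ is a multiple of $u$ and $\Sigma_ju=\lambda_1(\Sigma_j)u$. We allow $\lambda_1(\Sigma_j)=\lambda_2(\Sigma_j)$. In place of normality we keep two of its consequences.
\begin{itemize}
\item[(B1)] Within each group, $T$ and $W$ are independent.
\item[(B2)] Either $W$ is distributed as $-W$ within each group, or $W$ has the same distribution in all groups.
\end{itemize}

\begin{proposition}\label{prop:ae}
A centered allometric extension satisfying (B1) and (B2) satisfies \eqref{A}, and
\[
\Delta\ge\sum_j\pi_j\|\mu_j\|^2,\qquad \max\{\sigma^2,\tau^2\}\le\max_j\lambda_2(\Sigma_j).
\]
\end{proposition}

\begin{remark}\label{rem:fail}
A standard example shows that the sample axis is not adequate here. Let $u=e_n$, and let $W$ be uniform on $\{\pm\sqrt{n-1}\,e_l:l<n\}$ and independent of a fixed centered $T$. Then $\sigma=\tau=1$. If $n/m\to\gamma$, the largest number of observations sharing a coordinate $l$ diverges in probability. Hence so does the largest eigenvalue of $\hat\Sigma=m^{-1}\sum_iX_iX_i^\top$. Since $\|\hat\Sigma u\|=O_P(1)$, the leading eigenvector $v$ satisfies $|\ip uv|\le\|\hat\Sigma u\|/\lambda_1(\hat\Sigma)\to0$, however large $\lambda$ is.
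\end{remark}

\begin{remark}
Some tail condition on the size is necessary. Let $X=Z+m\sqrt\eta\,\xi u$, where $Z\sim\mathcal N_n(0,I)$ and the independent variable $\xi$ is a random sign with probability $m^{-2}$ and zero otherwise. Then $\Delta=\eta$, but with probability tending to one the sample is pure noise.
\end{remark}

\section{Reweighted spectral clustering for the allometric extension model}\label{sec:3}

Let $X_1,\dots,X_m$ be iid copies of $X$. The algorithm first produces a list of candidate axes and then selects one. Given $\eps\in(0,1/4)$ and a positive integer $L$, put
\[
Q=\lceil L/\eps\rceil,\qquad K=Q/\eps^2,\qquad k=\lfloor m/Q\rfloor .
\]
Take disjoint blocks $B_1,\dots,B_Q$ of $k$ indices each. For $S\subset[Q]=\{1,\dots,Q\}$, write $B_S=\bigcup_{q\in S}B_q$ and call $|S|-(Q-L)$ the \emph{level} of $S$. Only levels $0,\dots,L$ are used, so $1-2\eps\le k|S|/m\le1$ for large $m$.

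The basic operation is a \emph{pass}. Its inputs are an $n\times n$ matrix $U$, a number $b>0$, some of the observations, relabeled in increasing order as $X_1,\dots,X_N$, and a set $D$ of indices to be discarded. Starting from $A_0=0$, it computes
\begin{align*}
H_i&=U\bigl[\{b+i(1+\eps)\|U\|^2\}I-A_{i-1}\bigr]^{-1}U^\top,\\
\psi_i(x)&=\bigl(1-\sqrt{m/K}\,\|H_ix\|\bigr)_+,\qquad a_i(x)=\frac{\psi_i(x)}{\sqrt{1+x^\top H_ix}},\\
w_i&=a_i(X_i)1\{i\notin D\},\qquad A_i=A_{i-1}+w_i^2U^\top X_iX_i^\top U .
\end{align*}
An observation thus gets a small weight $w_i$ if it points in a direction that earlier observations have nearly filled. If $U=0$, we ignore $b$ and put $H_i=0$, so that $a_i\equiv1$.

The \emph{outer pass} for $S$ is the pass through $B_S$ with $U=I$ and $b=\beta m$, where $\beta>0$ is a guess of the eigenvalue gap. We denote its weights by $\omega_i$ and put $\rho=1+\eps+\beta$.

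Given a unit starting vector $v^S$ for each $S$ of level $0$, we define $v^S$ at the higher levels by
\begin{equation}\label{step}
v^S=\frac1{m\sqrt\rho}\sum_{q\in S}\frac1{N_q}\sum_{i\in B_q}\omega_if_iX_i,\qquad
N_q^2=\max\Bigl\{1,\frac1k\sum_{i\in B_q}f_i^2\Bigr\}.
\end{equation}
Here, for $i\in B_q$, the number $f_i$ is $\ip{X_i}{v^{S\setminus\{q\}}}$ clipped to $[-k^{1/4},k^{1/4}]$. This is a weighted power step in which each block is scored by a vector computed without it.

The starting vector for $S$ is taken from a list of bounded length, computed from $B_S$ as in Lemma~\ref{lem:start} below. Let $C_1\ge1$ and $\zeta\in(0,1)$ be constants. We run \eqref{step} for all choices of starting vectors, all multiples $\beta$ of $\eps$ in $(0,C_1+2]$, and all choices of discard sets with at most $\zeta^{-2}$ elements each. The nonzero vectors $v^{[Q]}$, scaled to unit length, together with $e_1$, form the list $\mathcal L$. Whatever the data, $\mathcal L$ has polynomial size and is computed in polynomial time.

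\begin{proposition}\label{prop:list}
Fix $\gamma>0$, $C_1\ge1$ and $\delta\in(0,1)$. Suppose that \eqref{A} holds, that $n\le\gamma m$, and that
\begin{equation}\label{norm}
\begin{gathered}
\sigma^2\le1,\quad\tau^2\le\kappa\le C_1,\quad \lambda=1+\eta,\quad C_1^{-1}\le\eta\le C_1,\quad E[T^4]\le C_1,\\
\Theta_0:=\frac{1-\kappa\gamma/\eta^2}{1+\kappa\gamma/\eta}\ge\delta .
\end{gathered}
\end{equation}
The constants of the algorithm can be chosen, depending only on $(\gamma,C_1,\delta)$, so that for large $m$
\[
P\Bigl(\max_{v\in\mathcal L}\ip uv^2\ge\Theta_0-\delta\Bigr)\ge1-\delta .
\]
\end{proposition}

The candidate with the largest variance need not be the closest to $u$, because the shape need not be isotropic. The next proposition provides a valid comparison.

\begin{proposition}\label{prop:select}
Fix $\gamma,\delta,A>0$, $C_0\ge1$ and $\alpha\in(0,1)$. Suppose that \eqref{A} holds, $n\le\gamma m$, $E[T^4]\le C_0$ and $\Delta\ge1/C_0$. Given at most $m^A$ unit vectors and $\lfloor\alpha m\rfloor$ observations independent of them, one can compute in polynomial time numbers $\Gamma(v,v')$ such that, with probability $1-o(1)$,
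\[
\bigl|\lambda^{-p}\,\Gamma(v,v')-\ip uv\ip u{v'}\bigr|\le\delta
\]
for all pairs $v,v'$ of the given vectors. The integer $p$ depends only on $C_0$ and $\delta$.
\end{proposition}

Maximizing $\Gamma(v,v)$ over the lists obtained from finitely many rescalings of the data gives our main result.

\begin{theorem}\label{thm:main}
Fix $\gamma>0$, $C_0\ge1$ and $\delta\in(0,1)$. There is a polynomial-time estimator $\hat u$ of unit length, depending only on the data and these three constants, with the following property. Suppose that \eqref{A} holds, $n\le\gamma m$, $E[T^4]\le C_0$, $\tau^2\le C_0$ and $\Delta\ge1/C_0$. Then, for large $m$,
\[
P\bigl(\ip u{\hat u}^2\ge\Theta-\delta\bigr)\ge1-\delta,
\qquad\text{where}\quad
\Theta=\frac{(1-\gamma\sigma^2\tau^2/\Delta^2)_+}{1+\gamma\tau^2/\Delta}.
\]
\end{theorem}

\begin{remark}
The value $\Theta$ arises as follows when $\sigma=\tau=1$ and $\Delta=\eta$. Up to small errors, the weights keep the weighted sample covariance matrix below $\lambda I$, while retaining a fraction at least $(1+\gamma/\eta)^{-1/2}$ of the signal. One step of \eqref{step} then turns an inner product $x$ with $u$ into at least $Gx/\sqrt{1+\eta x^2}$, where $G^2=\lambda/(1+\gamma/\eta)$. For $\eta>\sqrt\gamma$, the square of the positive fixed point of this map is the limit in \eqref{bbp}.
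\end{remark}

The theorem is sharp whenever $\tau\ge\sigma>0$. Fix $\eta>0$, $\kappa\ge1$ and $C_0\ge3\kappa(1+\eta)^2$. Let $\mathcal P_n$ be the class of distributions on $\mathbb R^n$ that satisfy, for some unit vector $u$, condition \eqref{A} and
\[
\lambda\ge1+\eta,\qquad\sigma^2\le1,\qquad\tau^2\le\kappa,\qquad E[T^4]\le C_0 .
\]

\begin{corollary}\label{cor:minimax}
If $n/m\to\gamma\in(0,\infty)$, then
\[
\sup_{\hat u}\,\inf_{P\in\mathcal P_n}E\bigl[\ip u{\hat u}^2\bigr]\longrightarrow\frac{(1-\kappa\gamma/\eta^2)_+}{1+\kappa\gamma/\eta},
\]
where the supremum is over all estimators of unit length. Polynomial-time estimators come arbitrarily close to this limit. For $\kappa=1$, the distributions $\mathcal N_n(0,I+\eta uu^\top)$ are asymptotically least favorable.
\end{corollary}

The quantity $\Theta$ is nondecreasing in $\Delta$ and nonincreasing in $\sigma$ and $\tau$. Proposition~\ref{prop:ae} and Theorem~\ref{thm:main} therefore give the following result for any weights and any number of groups.

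\begin{corollary}\label{cor:axis}
Fix $\gamma,\eta,C_0>0$ and $\delta\in(0,1)$, and let $n\le\gamma m$. Consider centered allometric extensions satisfying (B1), (B2), $E[T^4]\le C_0$, $\max_j\lambda_1(\Sigma_j)\le1$ and $\sum_j\pi_j\|\mu_j\|^2\ge\eta$. There is a polynomial-time estimator $\hat u$ of unit length such that, for large $m$,
\[
P\Bigl(\ip u{\hat u}^2\ge\frac{(1-\gamma/\eta^2)_+}{1+\gamma/\eta}-\delta\Bigr)\ge1-\delta .
\]
\end{corollary}

Finally, we return to clustering. Fix $C_0\ge3(1+\eta)^2$, and let $\mathcal A_n$ consist of the models in Corollary~\ref{cor:axis} with two equally likely groups. Denote their means by $\pm\mu$ and the label of $X_i$ by $\theta_i\in\{\pm1\}$. The misclustering rate of $\hat\theta\in\{\pm1\}^m$ is
\[
\mathrm{err}(\hat\theta)=\min_{s=\pm1}\frac1m\sum_{i=1}^m1\{\hat\theta_i\ne s\theta_i\}.
\]

\begin{corollary}\label{cor:cluster}
Let $n/m\to\gamma\in(0,\infty)$.
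\begin{itemize}
\item[(i)] If $\eta>\sqrt\gamma$, then for every $\delta>0$ a randomized polynomial-time procedure satisfies
\[
\limsup_{m\to\infty}\,\sup_{\mathcal A_n}E[\mathrm{err}(\hat\theta)]\le\frac{\eta+\gamma}{2\eta(1+\eta)}+\delta .
\]
The fraction on the right is less than $1/2$.
\item[(ii)] If $\eta<\sqrt\gamma$, then $\inf_{\hat\theta}\sup_{\mathcal A_n}E[\mathrm{err}(\hat\theta)]\to1/2$.
\end{itemize}
\end{corollary}

\begin{remark}
Part (ii) is the known impossibility result for spherical normal mixtures, and we include a short proof. As $\gamma\to0$, the fraction in (i) becomes $1/\{2(1+\eta)\}$. This is Chernoff's (1971) worst-case classification error for populations with given means and variances. We do not claim that the bound in (i) is optimal for $\gamma>0$.
\end{remark}

\section{Proofs}\label{sec:4}

\subsection{Proof of Proposition \ref{prop:ae}}

By (B1), the first case of (B2) makes $(T,W)$ and $(T,-W)$ equal in distribution. The second case makes the centered variable $T$ independent of $W$. Hence \eqref{A} holds.

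In group $j$, the shape has mean zero and a covariance matrix of norm $\lambda_2(\Sigma_j)$. Thus $\sigma^2\le\sum_j\pi_j\lambda_2(\Sigma_j)$, whereas $\lambda=\sum_j\pi_j\{\|\mu_j\|^2+\lambda_1(\Sigma_j)\}$. Finally, (B1) gives
\[
E[T^2WW^\top]=\sum_j\pi_jE[T^2\mid j]\,E[WW^\top\mid j]\preceq\lambda\max_j\lambda_2(\Sigma_j)\,I .
\]
This proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:list}}\label{sec:42}

In Sections~\ref{sec:42}--\ref{sec:46} we assume the hypotheses of the proposition. The letter $C$ denotes constants that depend only on $\gamma$ and $C_1$, and in particular not on $\eps$ or $L$. We have
\begin{equation}\label{second}
E[XX^\top]\preceq I+\eta uu^\top\preceq\lambda I,\qquad
G^2:=\frac{\lambda}{1+\kappa\gamma/\eta}=1+\eta\Theta_0\ge1+\frac\delta{C_1}.
\end{equation}
We analyze a value of $\beta$ in $[\eta+\eps,\eta+2\eps]$, so that $1\le\rho\le\lambda+3\eps$.

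For a pass, put $\phi=\|U\|_F^2/b$ (zero if $U=0$) and $\Omega=\sum_i\|H_iu\|^2$. An outer pass has $\phi\le\gamma/\eta$. The \emph{inner pass} with matrix $U$ through a block is the pass with $b=\|U\|_F^2/\eps$ and $D=\emptyset$, so it has $\phi\le\eps$. We call $D$ \emph{adapted} if the event $\{i\in D\}$ is determined by the first $i$ observations of the pass.

We use four lemmas, which are proved in the next subsections.

\begin{lemma}\label{lem:pass}
(i) Every pass with $U\ne0$ is well defined and satisfies
\begin{gather}
A_N\preceq\{b+(1+\eps)N\|U\|^2\}I,\label{barrier}\\
H_i+(1+\eps)\sum_{l\le i}H_l^2\preceq\frac{UU^\top}b+\sum_{l<i,\ l\notin D}\psi_l(X_l)^2H_lX_lX_l^\top H_l,\label{riccati}
\end{gather}
and $\sum_i\tr H_i^2\le\phi+K$.

(ii) If $(U,b)$ is independent of the observations of the pass and $D$ is adapted, then
\[
\max_i\Bigl\{\tr H_i+\eps\sum_{l\le i}\tr H_l^2\Bigr\}\le\phi+\eta\Omega+o_P(1).
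\]
\end{lemma}

For an outer pass, \eqref{barrier} gives $\sum_i\omega_i^2X_iX_i^\top\preceq m\rho I$. Hence, for all real numbers $y_i$,
\begin{equation}\label{contract}
\Bigl\|\frac1{m\sqrt\rho}\sum_{i\in B_S}\omega_iy_iX_i\Bigr\|^2\le\frac1m\sum_{i\in B_S}y_i^2 .
\end{equation}

\begin{lemma}\label{lem:block}
Let $S$ have positive level and let $q\in S$. Let a matrix $U$ and a vector $v$ be functions of the observations outside $B_q$. Let $a_i$ come from the outer pass for $S$ with an adapted discard set, and let $a_i'$ come from the inner pass with matrix $U$ through $B_q$. Let $\Omega$ be the sum of the values for these two passes. Then
\[
\frac{|S|}{m\sqrt\rho}\sum_{i\in B_q}a_i(X_i)a_i'(X_i)\,T_i\ip{X_i}v=g\ip uv+r,
\]
where $|r|\le\{C\sqrt\Omega+o_P(1)\}\|v\|$ and $P(\Omega\le\eps,\ g<G-C\sqrt\eps)=o(1)$.
\end{lemma}

\begin{lemma}\label{lem:start}
There are a constant $c>0$ and a polynomial-time algorithm, both depending only on $(\gamma,C_1,\delta)$, such that the algorithm lists a bounded number of unit vectors and, with probability $1-o(1)$, one of them satisfies $\ip uv\ge c$.
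\end{lemma}

\begin{lemma}\label{lem:discard}
In an outer pass, define $D$ sequentially by putting $i\in D$ if and only if $\ip{H_iu}{X_i}^2>\zeta/m$. With probability at least $1-C\zeta/\eps^4$, we have $|D|\le\zeta^{-2}$ and $\Omega\le2/(\eps^2m)$.
\end{lemma}

We now prove the proposition. Fix $\gamma'>\gamma$ such that replacing $\gamma$ by $\gamma'$ leaves $\Theta_0\ge\delta/2$ for all $(\eta,\kappa)$ allowed by \eqref{norm}. Take the starting lists and the constant $c$ from Lemma~\ref{lem:start} with $(\gamma',C_1,\delta/2)$. These do not depend on the $\eps$ and $L$ used in \eqref{step}. If $\gamma/(1-2\eps)\le\gamma'$, the lemma applies to every subsample $B_S$ of level $0$.

Consider the following particular run. At level $0$, take the listed vector with the largest inner product with $u$. In each outer pass, take the discard set of Lemma~\ref{lem:discard}. Then $v^S$ is a function of the observations in $B_S$, and $\|v^S\|\le1$ by \eqref{contract}. Let $\mathcal E$ be the event that all starting vectors satisfy $\ip uv\ge c$ and that the conclusion of Lemma~\ref{lem:discard} holds for all $S$. We have $P(\mathcal E)\ge1-2^QC\zeta/\eps^4-o(1)$. On $\mathcal E$, this run is among those that the algorithm tries.

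Fix $S$ of positive level and $q\in S$, and write $v=v^{S\setminus\{q\}}$ and $x=\ip uv$. Given $v$, the $f_i^2$ with $i\in B_q$ are iid, are bounded by $k^{1/2}$, and have mean at most $1+\eta x^2$. By Chebyshev's inequality,
\[
1\le N_q^2\le1+\eta x^2+o_P(1).
\]
By H\"older's inequality, the expected effect of clipping on $T_i\ip{X_i}v$ is at most $C_1^{1/4}\lambda^{1/2}(\lambda k^{-1/2})^{1/4}=o(1)$. On $\mathcal E$, discarding changes $k^{-1}\sum_{i\in B_q}a_i(X_i)T_if_i$ by at most $\zeta^{-2}k^{-3/4}\max_i|T_i|=o_P(1)$. We may therefore apply Lemma~\ref{lem:block} with $U=0$. It shows that, on $\mathcal E$,
\[
\frac{|S|}{m\sqrt\rho\,N_q}\sum_{i\in B_q}\omega_if_iT_i\ge(G-C\sqrt\eps)\frac x{\sqrt{1+\eta x^2}}-o_P(1)\qquad\text{if }x\ge0 .
\]
The average of the left side over $q\in S$ is $\ip u{v^S}$.

Put $G_1=G-(C+1)\sqrt\eps$, which exceeds $1$ for small $\eps$. Define $x_0=c$ and $x_j=G_1x_{j-1}/(1+\eta x_{j-1}^2)^{1/2}$. The function $x/\sqrt{1+\eta x^2}$ is increasing, and the number of pairs $(S,q)$ is bounded. By induction, on $\mathcal E$ and outside an event of probability $o(1)$, we have $\ip u{v^S}\ge x_j$ for all $S$ of level $j$ and all $j\le L$. Since $x_j^{-2}=(x_{j-1}^{-2}+\eta)/G_1^2$,
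\[
x_L^{-2}\le G_1^{-2L}c^{-2}+\frac\eta{G_1^2-1},\qquad\text{while}\qquad\frac\eta{G^2-1}=\frac1{\Theta_0}.
\]
By \eqref{second}, we can choose $\eps$ and then $L$, depending only on $(\gamma,C_1,\delta)$, so that $x_L^2\ge\Theta_0-\delta$. Last, we choose $\zeta$ with $2^QC\zeta/\eps^4\le\delta/2$. Scaling $v^{[Q]}$ to unit length can only increase its inner product with $u$. \qed

\subsection{Proof of Lemma \ref{lem:pass}}

Put $b_i=b+i(1+\eps)\|U\|^2$, $R_i=(b_iI-A_{i-1})^{-1}$ and $R_i^+=(b_iI-A_i)^{-1}$, so that $R_0^+=I/b$. Suppose that $A_{i-1}\prec b_{i-1}I$, and let $h=X_i^\top H_iX_i$. Since $w_i^2h\le h/(1+h)<1$, we have $A_i\prec b_iI$. By induction, the pass is well defined and \eqref{barrier} holds.

The Sherman--Morrison formula gives
\[
UR_i^+U^\top=H_i+\frac{w_i^2}{1-w_i^2h}H_iX_iX_i^\top H_i .
\]
The coefficient is zero for $i\in D$ and is at most $\psi_i(X_i)^2$ otherwise. Next, the inequality $s^{-1}-(s+t)^{-1}\ge t(s+t)^{-2}$ gives
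\[
R_{i-1}^+-R_i\succeq(1+\eps)\|U\|^2R_i^2\succeq(1+\eps)R_iU^\top UR_i .
\]
Hence $H_i+(1+\eps)H_i^2\preceq UR_{i-1}^+U^\top$. Summing these relations proves \eqref{riccati}.

Let $y_l=\psi_l(X_l)^2\|H_lX_l\|^2$, so that $0\le y_l\le K/m$. The trace of \eqref{riccati} gives
\[
\tr H_i+(1+\eps)\sum_{l\le i}\tr H_l^2\le\phi+\sum_{l<i}y_l\le\phi+K,
\]
which completes (i).

In (ii), the conditional mean of $y_l$, given $(U,b)$ and the earlier observations, is at most $\tr H_l^2+\eta\|H_lu\|^2$ by \eqref{second}. The centered partial sums form a martingale with variance at most $K^2/m$. Its maximum is $o_P(1)$ by Doob's inequality, and (ii) follows. The case $U=0$ is trivial. \qed

\subsection{Proof of Lemma \ref{lem:block}}

For $i\in B_q$, let $E_i$ denote expectation given all observations outside $B_q$ and the earlier ones in $B_q$. Let $H_i$ and $H_i'$ be the matrices of the outer and inner passes, and put $p_i=a_ia_i'$. These objects and $v$ are fixed under $E_i$, whereas $X_i$ keeps its original distribution. Also $0\le p_i\le1$.

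Let $\xi_i=p_i(X_i)T_i\ip{X_i}v$, and split it according to whether $|T_i|\le k^{1/4}$. The first part has conditional second moment at most $k^{1/2}\lambda\|v\|^2$. The second has conditional absolute mean at most $(C_1\lambda)^{1/2}k^{-1/4}\|v\|$. By the orthogonality of martingale differences and Markov's inequality,
\begin{equation}\label{lln}
\frac1k\sum_{i\in B_q}(\xi_i-E_i\xi_i)=o_P(1)\|v\| .
\end{equation}

We next remove the size from the weights. The function $s\mapsto(1+s^2)^{-1/2}$ is $1$-Lipschitz, and $u^\top Hu\le\|Hu\|$. Therefore $|p_i(X_i)-p_i(W_i)|\le|T_i|d_i$, where
\[
d_i=\sum_{H=H_i,\,H_i'}\bigl(\|Hu\|^{1/2}+\sqrt{m/K}\,\|Hu\|\bigr).
\]
For large $m$ we have $m/(kK)\le2\eps^2$, and $\Omega$ is bounded by Lemma~\ref{lem:pass}(i). Hence
\[
\frac1k\sum_{i\in B_q}d_i\le2(\Omega/k)^{1/4}+C\sqrt\Omega=C\sqrt\Omega+o(1).
\]
Under $E_i$, the weight $p_i(W_i)$ is a function of $W_iW_i^\top$. Thus \eqref{A} gives $E_i[p_i(W_i)T_i\ip{W_i}v]=0$, and
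\[
\bigl|E_i\xi_i-\ip uv\,E_i[p_i(W_i)T_i^2]\bigr|\le d_iE_i\bigl[T_i^2|\ip{X_i}v|\bigr]\le d_i\sqrt{C_1\lambda}\,\|v\| .
\]
Together with \eqref{lln}, this proves the stated decomposition and the bound on $r$, with
\[
g=\frac{k|S|}{m\sqrt\rho}\cdot\frac1k\sum_{i\in B_q}E_i[p_i(W_i)T_i^2].
\]

It remains to bound $g$. The four factors of $p_i$ lie in $[0,1]$, so
\[
p_i(W)\ge(1+W^\top H_iW)^{-1/2}-(W^\top H_i'W)^{1/2}-\sqrt{m/K}\,\bigl(\|H_iW\|+\|H_i'W\|\bigr).
\]
For the first term we use Jensen's inequality under the distribution tilted by $T^2/\lambda$. For the others we use the Cauchy--Schwarz inequality. This gives
\[
E_i[p_i(W_i)T_i^2]\ge\frac\lambda{\sqrt{1+\kappa\tr H_i}}
-\sqrt{C_1}\Bigl\{(\tr H_i')^{1/2}+\Bigl(\frac mK\tr H_i^2\Bigr)^{1/2}+\Bigl(\frac mK\tr H_i'^2\Bigr)^{1/2}\Bigr\}.
\]
Suppose that $\Omega\le\eps$. Outside an event of probability $o(1)$, Lemma~\ref{lem:pass}(ii) gives
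\[
\tr H_i\le\gamma/\eta+C\eps,\qquad\tr H_i'\le C\eps,\qquad\sum_{i\in B_q}(\tr H_i^2+\tr H_i'^2)\le C/\eps .
\]
As $m/(kK)\le2\eps^2$, the average over $B_q$ of $E_i[p_i(W_i)T_i^2]$ is then at least $\sqrt\lambda\,G-C\sqrt\eps$. Since $k|S|/m\ge1-2\eps$ and $\rho\le\lambda+3\eps$, we obtain $g\ge G-C\sqrt\eps$. \qed

\subsection{Proof of Lemma \ref{lem:start}}

We run the power iteration on matrices, starting from the identity. Inner passes force the norms to grow slowly. If the matrices $H_i$ carried no information about $u$, the signal would grow faster than these norms allow.

The constants $\eps$ and $L$ of this proof, and hence its blocks, are chosen separately from those of \eqref{step}. By \eqref{second}, we can choose $\eps$ so that $G-C\sqrt\eps\ge1+3\eps$ in Lemma~\ref{lem:block}. As $Q$ grows linearly in $L$, we can then choose $L$ so that
\begin{equation}\label{Lchoice}
(1+2\eps)^L>1+2\gamma Q/\eps^2 .
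\end{equation}

Put $U^S=I$ at level $0$. At the higher levels, put
\[
U^S=\frac1{m\sqrt\rho}\sum_{q\in S}\sum_{i\in B_q}\omega_i\chi_iX_iX_i^\top U^{S\setminus\{q\}} .
\]
Here $\omega_i$ comes from the outer pass for $S$ with $D=\emptyset$, and $\chi_i$ is the weight in the inner pass with matrix $U^{S\setminus\{q\}}$ through $B_q$. Note that $U^S$ depends only on the observations in $B_S$.

Let $M$ be the sum of all matrices $H_i^2$ from all these passes, taken over all multiples $\beta$ of $\eps$ in $(0,C_1+2]$. The number of passes is bounded. By Lemma~\ref{lem:pass}(i), $\tr M\le C_2$ for a constant $C_2$ depending only on $(\gamma,C_1,\delta)$. We show that $u^\top Mu$ is bounded away from zero, using only the value of $\beta$ fixed in Section~\ref{sec:42}.

\emph{Upper bound on the norms.}
Let $\Psi(U)=\|U\|^2+\|U\|_F^2/(\eps^2k)$. For $q\in S$, write $U=U^{S\setminus\{q\}}$ and
\[
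V_q=\frac1k\sum_{i\in B_q}\chi_i^2U^\top X_iX_i^\top U .
\]
By \eqref{contract}, $(U^S)^\top U^S\preceq|S|^{-1}\sum_{q\in S}V_q$. By \eqref{barrier},
\[
\|V_q\|\le(1+\eps)\|U\|^2+\|U\|_F^2/(\eps k)\le2\Psi(U).
\]
The quantity $\tr V_q/(\eps^2k)$ is the average of the $k$ terms $\chi_i^2\|U^\top X_i\|^2/(\eps^2k)$. Each term is at most $\|V_q\|/\eps^2\le2\Psi(U)/\eps^2$. Given $U$ and the earlier observations, each has mean at most $(\|U\|_F^2+\eta\|U\|^2)/(\eps^2k)$. Chebyshev's inequality for martingales gives
\[
\frac{\tr V_q}{\eps^2k}\le\frac{\|U\|_F^2}{\eps^2k}+o_P(1)\Psi(U).
\]
Adding the two bounds, we obtain $\Psi(U^S)\le\{1+\eps+o_P(1)\}\max_{q\in S}\Psi(U^{S\setminus\{q\}})$. Also $\Psi(I)\le1+2\gamma Q/\eps^2$. By \eqref{Lchoice}, with probability $1-o(1)$,
\begin{equation}\label{upper}
\|U^S\|<(1+2\eps)^L\qquad\text{for all }S .
\end{equation}

\emph{Lower bound on the signal.}
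Choose $c_0\in(0,\eps]$ with $C\sqrt{c_0}\,(1+2\eps)^L\le\eps/2$, and put $x^S=u^\top U^Su$. Apply Lemma~\ref{lem:block} with $U=U^{S\setminus\{q\}}$ and $v=Uu$. Its $\Omega$ is at most $u^\top Mu$. On the event $\{u^\top Mu\le c_0\}$, outside an event of probability $o(1)$, we therefore have, for all $S$ of positive level,
\[
x^S=\frac1{|S|}\sum_{q\in S}\bigl(g_qx^{S\setminus\{q\}}+r_q\bigr),\qquad g_q\ge1+3\eps,\quad|r_q|\le\eps .
\]
Since $x^S=1$ at level $0$, induction gives $x^S\ge(1+2\eps)^j$ at level $j$. For $j=L$, this contradicts \eqref{upper}. Hence $P(u^\top Mu\le c_0)=o(1)$.

\emph{The list.}
Take an orthonormal eigenbasis of $M$, and list, with both signs, its members whose eigenvalues exceed $c_0/2$. There are at most $2C_2/c_0$ such members. If $u^\top Mu>c_0$, they contribute at least $c_0/2$ to $u^\top Mu$. Then one listed vector satisfies $\ip uv\ge\{c_0/(2C_2)\}^{1/2}$. \qed

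\subsection{Proof of Lemma \ref{lem:discard}}\label{sec:46}

Put $h_i=u^\top H_iu$ and $z_i=\ip{H_iu}{X_i}^21\{i\notin D\}$, so that $0\le z_i\le\zeta/m$. Let $\bar z_i$ be the mean of $z_i$ given the earlier observations. By \eqref{second}, $\bar z_i\le\|H_iu\|^2+\eta h_i^2\le\lambda\|H_iu\|^2$. Evaluating \eqref{riccati} at $u$ gives
\begin{equation}\label{scalar}
h_i+\eps\sum_{l\le i}\|H_lu\|^2\le\frac1{\beta m}+\eta\sum_{l<i}h_l^2+\sum_{l<i}(z_l-\bar z_l).
\end{equation}

Let $\nu$ be the first $i$ with $\sum_{l\le i}\|H_lu\|^2>2/(\eps^2m)$, and let $\nu=\infty$ if there is none. The event $\{l<\nu\}$ is determined before $X_l$ is seen. The martingale with increments $1\{l<\nu\}(z_l-\bar z_l)$ therefore has variance at most $2\lambda\zeta/(\eps^2m^2)$. By Doob's inequality, it stays below $\eps/(2\lambda^2m)$ with probability at least $1-8\lambda^5\zeta/\eps^4$.

Since $\beta\ge\eta+\eps$, on this event the right side of \eqref{scalar} is, for $i\le\min\{\nu,N\}$, at most
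\[
s_i:=\frac1{(\eta+\eps/2)m}+\eta\sum_{l<i}h_l^2 .
\]
In particular $h_i\le s_i$, so $s_{i+1}\le s_i(1+\eta s_i)$ and $s_{i+1}^{-1}\ge s_i^{-1}-\eta$. It follows that $s_i\le2/(\eps m)$ for $i\le\min\{\nu,N\}$. If $\nu$ were finite, \eqref{scalar} at $i=\nu$ would contradict its definition. Hence $\nu=\infty$, which is the bound on $\Omega$.

By Markov's inequality, the conditional probability that $l\in D$ is at most $m\lambda\|H_lu\|^2/\zeta$. The expected number of $l<\nu$ in $D$ is thus at most $2\lambda/(\eps^2\zeta)$. This number exceeds $\zeta^{-2}$ with probability at most $2\lambda\zeta/\eps^2$. \qed

\subsection{Proof of Proposition \ref{prop:select}}

We estimate a power of $E[XX^\top]$ by using different observations for each factor, as in Kong and Valiant (2017), and we clip the scores to deal with heavy tails. Note that $1/C_0\le\lambda\le\sqrt{C_0}$ and $\sigma^2/\lambda\le1-C_0^{-3/2}$. Choose $p$ with $(1-C_0^{-3/2})^p\le\delta/2$. In this proof, $C$ may depend on all the fixed constants.

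Let $\ell=\lceil\log m\rceil$. Form $\ell^2$ disjoint groups of observations, each consisting of $p$ batches of size $N=\lfloor\alpha m/(p\ell^2)\rfloor$. Put
\[
\tilde X=X1\{\|X\|^2\le\ell m\},\qquad K_1=\ell^6,\qquad K_{j+1}=K_j^3,\qquad\varphi_j(s)=K_j\tanh(s/K_j).
\]
Within one group, start from $v_0=v$, and let $v_j$ be the average of $\tilde X_i\varphi_j(\ip{\tilde X_i}{v_{j-1}})$ over batch $j$. Let $\Gamma(v,v')$ be a median of $\ip{v'}{v_p}$ over the groups. We claim that, uniformly over fixed unit vectors $v$ and $v'$,
\begin{equation}\label{onegroup}
\bigl|\ip{v'}{v_p}-\lambda^p\ip uv\ip u{v'}\bigr|\le\sigma^{2p}+o_P(1).
\end{equation}
Given this claim, each group has error at most $\delta\lambda^p$ with probability at least $3/4$ for large $m$. By Hoeffding's inequality, the median fails with probability at most $e^{-\ell^2/8}$. A union bound over at most $m^{2A}$ pairs then proves the proposition.

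To prove \eqref{onegroup}, let $F_j(x)=E[\tilde X\varphi_j(\ip{\tilde X}x)]$. For any scalar variable $Y$ we have $\|E[\tilde XY]\|^2\le\lambda E[Y^2]$, so $F_j$ is $\lambda$-Lipschitz. Define $\bar v_0=v$ and $\bar v_j=F_j(\bar v_{j-1})$. Let $J_j$ be the derivative of $F_j$ at $\bar v_{j-1}$. It is a nonrandom matrix of norm at most $\lambda$. Put
\[
\xi_j=v_j-F_j(v_{j-1}),\qquad d_0=0,\qquad d_j=J_jd_{j-1}+\xi_j,\qquad r_j=v_j-\bar v_j-d_j .
\]

Given $v_{j-1}$, the vector $\xi_j$ is a centered average of $N$ iid terms. Hence, for every fixed unit vector $w$,
\[
E\ip w{\xi_j}^4\le CK_j^4\bigl(N^{-2}+\ell mN^{-3}\bigr)\le CK_j^4\ell^8/m^2 .
\]
Because the $J_j$ are nonrandom and bounded, the same bound holds for $E\ip w{d_j}^4$.

We have $r_1=0$. Since $|\varphi_{j+1}''|\le1/K_{j+1}$, Taylor's formula gives
\[
\|r_{j+1}\|\le\lambda\|r_j\|+\frac{\sqrt\lambda}{K_{j+1}}\bigl(E[\ip{\tilde X}{d_j}^4\mid d_j]\bigr)^{1/2},
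\]
where $X$ is independent of the data. As $\|\tilde X\|^2\le\ell m$, the last term has second moment at most $C\ell^{10}K_j^4/K_{j+1}^2\le C/\ell^2$. Therefore $\|r_p\|=o_P(1)$. Also $\ip{v'}{d_p}=o_P(1)$, and so $\ip{v'}{v_p}=\ip{v'}{\bar v_p}+o_P(1)$.

Finally, $\bar v_j=E[Y_jXX^\top]\bar v_{j-1}$, where $Y_j=1\{\|X\|^2\le\ell m\}\varphi_j(s)/s$ with $s=\ip X{\bar v_{j-1}}$ and $\varphi_j(0)/0=1$. We have $0\le Y_j\le1$. Moreover $Y_j=1-o_P(1)$, because $E\|X\|^2\le\lambda\gamma m$ and $\|\bar v_{j-1}\|\le\lambda^{j-1}$. By the Cauchy--Schwarz inequality, $E[T^4]\le C_0$ and $E[TW]=0$,
\[
E[Y_jXX^\top]=\lambda uu^\top+E[Y_jWW^\top]+o(1)
\]
in operator norm. The middle matrix annihilates $u$ and has norm at most $\sigma^2$. Thus $\|\bar v_p-\lambda^p\ip uv u\|\le\sigma^{2p}+o(1)$, and \eqref{onegroup} follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

It suffices to prove the assertion with $4\delta$ in place of $\delta$. We may assume $\Theta\ge2\delta$.

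Let $h,\alpha>0$ be small constants, and set aside $\lfloor\alpha m\rfloor$ observations. For each multiple $s$ of $h$ in $(0,\sqrt{C_0}]$, compute the list of Proposition~\ref{prop:list} from the remaining observations divided by $\sqrt s$, with $\gamma_1=\gamma/(1-\alpha)$ in place of $\gamma$.

If $h\le1/(2C_0)$, one such $s$ lies in $(\sigma^2,\sigma^2+h]$. For this $s$, the rescaled distribution satisfies the first line of \eqref{norm} with $\eta=(\lambda-s)/s$, $\kappa=\tau^2/s$, and a constant $C_1$ depending only on $C_0$ and $h$. Moreover,
\[
\Theta_0=\frac{1-\gamma_1s\tau^2/(\lambda-s)^2}{1+\gamma_1\tau^2/(\lambda-s)} .
\]
By uniform continuity, $h$ and $\alpha$ can be chosen, depending only on $(\gamma,C_0,\delta)$, so that $\Theta_0\ge\Theta-\delta\ge\delta$. With probability at least $1-\delta$, the union of the lists then contains a vector $v$ with $\ip uv^2\ge\Theta-2\delta$.

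Let $\hat u$ maximize $\Gamma(v,v)$ over this union, where $\Gamma$ is computed from the observations set aside. By Proposition~\ref{prop:select}, $\ip u{\hat u}^2\ge\Theta-4\delta$ with probability at least $1-\delta-o(1)$. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}

Apply Theorem~\ref{thm:main} with $\max\{C_0,1/\eta\}$ in place of $C_0$, a slightly larger $\gamma$, and a small $\delta$. By the monotonicity and continuity of $\Theta$, the stated limit can be approached.

For the converse, draw $u$ uniformly from the unit sphere and let $X=\sqrt\kappa\,\xi Y$. Here $Y\sim\mathcal N_n(0,I+\eta uu^\top)$, and $\xi$ is an independent Bernoulli variable with mean $1/\kappa$. This distribution belongs to $\mathcal P_n$, with $\lambda=1+\eta$, $\sigma^2=1$, $\tau^2=\kappa$ and $E[T^4]=3\kappa(1+\eta)^2$.

The posterior density of $u$ is proportional to $\exp(c\,u^\top\hat\Sigma u)$ for some $c>0$. In an eigenbasis of $\hat\Sigma$, changing the signs of coordinates shows that the posterior mean of $uu^\top$ is diagonal. Exchanging two coordinates shows that its diagonal entries are ordered like the eigenvalues. Thus the leading eigenvector of $\hat\Sigma$ maximizes the posterior mean of $\ip u{\hat u}^2$.

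The number $m'$ of nonzero observations satisfies $n/m'\to\kappa\gamma$ in probability, and given $m'$ these observations are iid copies of $\sqrt\kappa\,Y$. By \eqref{bbp} and bounded convergence, the Bayes accuracy tends to the stated limit. It is an upper bound for the minimax accuracy. \qed

\subsection{Proof of Corollary \ref{cor:cluster}}

(i) Let $\Theta_*>0$ be the limit in \eqref{bbp}, and fix $\delta'\in(0,\Theta_*/3)$. For a small constant $\alpha$, set aside $\lfloor\alpha m\rfloor$ observations, and divide the others into $\lceil1/\alpha\rceil$ folds of nearly equal size. For each fold $j$, construct $\hat u_j$ as in the proof of Theorem~\ref{thm:main}, computing the lists from the other folds and $\Gamma$ from the observations set aside. Then $\hat u_j$ is independent of fold $j$.

Choose $\alpha\le\delta'$ small first, and the accuracy of the two propositions afterwards. By Proposition~\ref{prop:ae}, we can ensure that with probability at least $1-\delta'$, for all $j$,
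\[
\ip u{\hat u_j}^2\ge\Theta_*-\delta',\qquad s_j:=\sgn\Gamma(\hat u_1,\hat u_j)=\sgn\bigl(\ip u{\hat u_1}\ip u{\hat u_j}\bigr).
\]

Put $a=\{\eta(\Theta_*-\delta')\}^{1/2}$ and $t=(1+a^2)/(2a)$. For $i$ in fold $j$, let
\[
\hat\theta_i=s_j\sgn\bigl(\ip{\hat u_j}{X_i}-t\xi_i\bigr),
\]
where the $\xi_i$ are independent and uniform on $[-1,1]$. Label the observations set aside arbitrarily. On the event above, the $\hat\theta_i$ in the folds agree up to one common sign with
\[
\tilde\theta_i=\sgn\ip u{\hat u_j}\cdot\sgn\bigl(\ip{\hat u_j}{X_i}-t\xi_i\bigr).
\]

Condition on a value of $\hat u_j$ with $\ip u{\hat u_j}^2\ge\Theta_*-\delta'$. The variable $Y=\theta_i\ip{\hat u_j}{X_i}\sgn\ip u{\hat u_j}$ has mean at least $a$ and variance at most $1$. We have $E[\theta_i\tilde\theta_i]=E[f(Y)]$, where $f(y)$ is $y/t$ clipped to $[-1,1]$. As $f$ is nondecreasing, we may shift $Y$ down to have mean $a$. Since $f(y)\ge y/t-y^2/(4t^2)$,
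\[
E[\theta_i\tilde\theta_i]\ge\frac at-\frac{1+a^2}{4t^2}=\frac{a^2}{1+a^2}.
\]
The conditional probability that $\tilde\theta_i\ne\theta_i$ is thus at most $1/\{2(1+a^2)\}$. Consequently $E[\mathrm{err}(\hat\theta)]\le1/\{2(1+a^2)\}+3\delta'$. Since $1+\eta\Theta_*=\eta(1+\eta)/(\eta+\gamma)$, taking $\delta'$ small proves (i).

(ii) Let $\mu=\sqrt{\eta/n}\,(\xi_1,\dots,\xi_n)^\top$, where the $\xi_l$ are independent random signs, and let the noise be standard normal. Every resulting model is in $\mathcal A_n$. Each entry $X_{il}$ is an observation of $\theta_i\xi_l$ through a symmetric channel, placed on an edge of a complete bipartite graph.

We use Theorem 3.6 of Abbe and Boix-Adser\`a (2020, arXiv version). For independent uniform signs observed in this way, it bounds $E[(E[\theta_i\theta_{i'}\mid X_1,\dots,X_m])^2]$ by the probability that $i$ and $i'$ are connected when the edges are opened independently with probability
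\[
p=E\bigl[(E[\theta_i\xi_l\mid X_{il}])^2\bigr]=E\bigl[\tanh^2(\sqrt{\eta/n}\,X_{il})\bigr]\le\frac\eta n\Bigl(1+\frac\eta n\Bigr).
\]
For $i\ne i'$, the connection probability is at most $\sum_{r\ge1}n^rm^{r-1}p^{2r}$. This is $O(1/m)$, because $\limsup nmp^2\le\eta^2/\gamma<1$. Hence $E[(m^{-1}\sum_i\hat\theta_i\theta_i)^2]=O(m^{-1/2})$ uniformly over all procedures. Since $\mathrm{err}(\hat\theta)=(1-|m^{-1}\sum_i\hat\theta_i\theta_i|)/2$, part (ii) follows. \qed

\section{Concluding remarks}\label{sec:5}

Under \eqref{A}, a fourth moment bound on the size and a bound on $\tau$, we determined the limiting minimax accuracy of estimating the first principal axis in proportional dimension. When the size is centered and independent of the shape, heavy tails and dependence among the shape coordinates cost nothing in the worst case relative to the normal model.

Several questions remain. The degree of our polynomial running time is large and grows as $\delta$ decreases, so the estimator is not yet a practical method. The center of the mixture is assumed to be known, as in Kawamoto et al.\ (2023). We do not know whether \eqref{A} can be weakened to $E[TW]=0$, which would remove (B2). The exact minimax misclustering rate above the threshold is also open.

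\begin{thebibliography}{99}
\bibitem{AB} Abbe, E., Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \textit{Ann. Appl. Probab.} \textbf{30}, 1066--1090. arXiv:1806.03227.

\bibitem{AFW} Abbe, E., Fan, J., Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. \textit{Ann. Statist.} \textbf{50}, 2359--2385.

\bibitem{AZ} Abdalla, P., Zhivotovskiy, N. (2024). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. \textit{J. Eur. Math. Soc.}

\bibitem{AYZ} Alon, N., Yuster, R., Zwick, U. (1995). Color-coding. \textit{J. ACM} \textbf{42}, 844--856.

\bibitem{BBP} Baik, J., Ben Arous, G., P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \textit{Ann. Probab.} \textbf{33}, 1643--1697.

\bibitem{BFN} Bartoletti, S., Flury, B.~D., Nel, D.~G. (1999). Allometric extension. \textit{Biometrics} \textbf{55}, 1210--1214.

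\bibitem{BSS} Batson, J., Spielman, D.~A., Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \textit{SIAM J. Comput.} \textbf{41}, 1704--1721.

\bibitem{BN} Benaych-Georges, F., Nadakuditi, R.~R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \textit{Adv. Math.} \textbf{227}, 494--521.

\bibitem{CT} Chafa\"i, D., Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \textit{Probab. Theory Related Fields} \textbf{170}, 847--889.

\bibitem{Ch} Chernoff, H. (1971). A bound on the classification error for discriminating between populations with specified means and variances. In \textit{Studi di probabilit\`a, statistica e ricerca operativa in onore di Giuseppe Pompilj}. Oderisi, Gubbio.

\bibitem{CD} Chkifa, A., Dolbeault, M. (2024). Randomized least-squares with minimal oversampling and interpolation in general spaces. \textit{SIAM J. Numer. Anal.} \textbf{62}, 1515--1538.

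\bibitem{DKLP} Diakonikolas, I., Kane, D.~M., Lee, J.~C.~H., Pittas, T. (2023). Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769.

\bibitem{DHS} Ding, J., Hopkins, S.~B., Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. \textit{Advances in Neural Information Processing Systems} \textbf{33}. arXiv:2008.13735.

\bibitem{Fl} Flury, B. (1997). \textit{A First Course in Multivariate Statistics}. Springer, New York.

\bibitem{HS} Hopkins, S.~B., Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. In \textit{Proceedings of FOCS 2017}, 379--390.

\bibitem{HG} Huang, C., Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates. arXiv:2502.02580.

\bibitem{KGT} Kawamoto, K., Goto, Y., Tsukuda, K. (2023). Spectral clustering algorithm for the allometric extension model. arXiv:2309.06264.

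\bibitem{KV} Kong, W., Valiant, G. (2017). Spectrum estimation from samples. \textit{Ann. Statist.} \textbf{45}, 2218--2247.

\bibitem{Nd} Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \textit{Ann. Statist.} \textbf{50}, 2096--2126.

\bibitem{Pa} Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \textit{Statist. Sinica} \textbf{17}, 1617--1642.

\bibitem{SV} Srivastava, N., Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \textit{Ann. Probab.} \textbf{41}, 3081--3111.
\end{thebibliography}

\end{document}
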